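\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Res}{\mathit{Res}}
\newcommand{\Prm}{\mathit{Prm}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Number of Prime Residuals of \\ Random Symbolic Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the smallest residual symbolic finite automaton (RSFA) for the language of a random symbolic automaton.
The distribution is the one on which Chubachi, Hendrian, Yoshinaka and Shinohara evaluated their RSFA learner: each of $N$ states has two transitions, with random destinations and random intervals as guards.
We prove that, over a large alphabet, the smallest RSFA has $N^{\Theta(\log N)}$ states with probability arbitrarily close to one, whereas the minimum deterministic automaton has $2^{N^{\Omega(1)}}$ states.
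Thus residual automata typically save almost an exponential, and yet no learner that outputs them runs in time polynomial in $N$ on these targets.
Both lower bounds hold for every fixed number of transitions per state from two upwards.
With one transition per state, both automata have $N^{\Theta(\log N)}$ states.
\end{abstract}

\section{Introduction}

The cost of learning a regular language depends on the kind of automaton that the learner has to produce.
Angluin's algorithm~\cite{Angluin87} uses membership queries (MQs) and equivalence queries to find the minimum deterministic automaton.
Two ways of making the output smaller have since been developed.
\emph{Symbolic finite automata (SFAs)}~\cite{Veanes10} label transitions with predicates, so that a huge alphabet need not be listed, and Argyros and D'Antoni~\cite{Argyros18} gave a generic learner for deterministic SFAs (DSFAs).
\emph{Residual automata}, due to Denis et al.~\cite{Denis02}, are non-deterministic automata that need one state for each \emph{prime} residual language only.
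Bollig et al.~\cite{Bollig09} showed how to learn them.

Chubachi et al.~\cite{Chubachi19} joined the two ideas in a learner for \emph{residual symbolic finite automata (RSFAs)}.
Their worst-case query bounds are higher than those for DSFAs, so the case for RSFAs rests on an experiment.
They drew non-deterministic SFAs in which every state has two transitions guarded by random intervals, and their learner needed far fewer queries than the deterministic one.
To explain this, they recalled an empirical finding of Denis et al.~\cite{Denis04}, that languages of random automata over two letters have few prime residuals, and expected it to carry over to the symbolic setting.

In this paper, we ask how many prime residuals these random symbolic languages have.
Let $N$ be the number of states of the generating SFA.
In the worst case the number of primes is exponential in $N$, while the experiment might suggest that it is typically close to $N$.
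We prove that it is $N^{\Theta(\log N)}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}), and that the number of all residuals is $2^{N^{\Omega(1)}}$ (Theorem~\ref{thm:det}).
The primes are therefore very few among the residuals, but they are too many for any RSFA learner to take polynomial time.

To our knowledge, earlier evidence on the size of residual automata for random non-deterministic automata is experimental~\cite{Bollig09,Chubachi19,Denis04}.
The closest proved results concern deterministic automata.
A random deterministic automaton does not shrink much under minimization~\cite{Bassino12,Berend16}.
De Felice and Nicaud~\cite{DeFelice13} showed that the reverse of its language typically has superpolynomially many residuals.
Carayol et al.~\cite{Carayol24} showed that, after one random transition is added to it, the number of residuals exceeds any given polynomial with probability bounded away from zero.
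These results give no bound on the number of primes.

We borrow three ideas.
Primes can be counted through the reachable sets of states that are not unions of smaller ones~\cite{Denis02}.
The backward neighborhood of a state can be compared with a branching process, as in~\cite{Carayol24}.
The part of a random automaton that a large forward search misses has only short paths and few cycles, as Cai and Devroye~\cite{Cai17} showed for the complement of the giant component.
The main additional difficulty is that, with two transitions per state, the middle letter of the alphabet enables exactly one transition per state on average.
Sets of states can then survive for a very long time.
We use this to obtain many residuals, and we have to show that it does not produce many primes.

\section{Preliminaries}

\subsection{Symbolic Finite Automata}

Our alphabet is $\Sigma=[0,1]$; finite alphabets are treated in Section~\ref{sec:model}.
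An SFA $M$ has a finite set $Q$ of states, sets $Q_0,F\subseteq Q$ of initial and final states, and finitely many \emph{edges}.
Each edge has a source, a target and a \emph{guard}, which is a set of letters.
Loops and parallel edges are allowed.
A \emph{walk} is a sequence of consecutive edges.
It is a \emph{path} if it repeats no state, and a \emph{cycle} if it is non-empty, ends where it starts and has no other repetition.
A \emph{run} on $w=w_1\cdots w_m$ is a walk of length $m$ whose $i$th guard contains $w_i$ for all $i$.

For $S\subseteq Q$, let $\delta(S,w)$ be the set of last states of runs on $w$ that start in $S$.
Let $L_q=\{w\mid\delta(q,w)\cap F\neq\emptyset\}$ and $L_S=\bigcup_{q\in S}L_q$.
The language of $M$ is $L=L_{Q_0}$.
The sets $\delta(Q_0,w)$ are called \emph{reachable}.

\subsection{Residual Languages}

The \emph{residuals} of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}=L_{\delta(Q_0,u)}$.
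A residual is \emph{prime} if it differs from the union of the residuals strictly contained in it.
We write $\Res(L)$ and $\Prm(L)$ for the sets of residuals and of prime residuals.
As $\Res(L)$ is finite, every residual is a union of primes.
An RSFA is an SFA in which every $L_q$ is a residual of $L$.
When guards may be finite unions of intervals, the minimum DSFA for $L$ has $|\Res(L)|$ states and the smallest RSFA has $|\Prm(L)|$ states~\cite{Chubachi19,Denis02}.

Call a reachable set \emph{$q$-minimal} if it contains $q$ and no reachable proper subset of it contains $q$.
The next lemma rephrases the subset construction of Denis et al.~\cite{Denis02}.

\begin{lemma}\label{lem:minimal}
Every prime residual equals $L_S$ for some state $q$ and some $q$-minimal set $S$.
\end{lemma}
\begin{proof}
Let $L_{S'}$ be prime, with $S'$ reachable.
Some $v\in L_{S'}$ belongs to no residual strictly contained in $L_{S'}$.
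Take $q\in S'$ with $v\in L_q$ and a $q$-minimal set $S\subseteq S'$.
The residual $L_S\subseteq L_{S'}$ contains $v$, so $L_S=L_{S'}$.
\end{proof}

\subsection{Random Symbolic Finite Automata}\label{sec:model}

Fix an integer $d\ge1$ and $p_I,p_F\in(0,1)$.
The random SFA $M$ has $N$ states, each of which is the source of $d$ edges.
Each edge has a uniformly random target, and its guard is the closed interval between two uniformly random points of $[0,1]$.
Each state is initial with probability $p_I$ and final with probability $p_F$.
All choices are independent.
From now on $L$ is the language of $M$.

The generator of~\cite[Section~5.1]{Chubachi19} uses $d=2$, $p_I=p_F=1/2$ and an alphabet of $K$ consecutive integers.
Our results hold for it whenever $K/N^2\to\infty$.
To see this, multiply all endpoints by $K$ and round them up.
With probability tending to one, the rounded endpoints avoid $1$ and $K$ and differ pairwise by at least $2$.
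Integer letters and real letters then enable exactly the same sets of edges.
The two languages are inverse images of one language, over the alphabet of these sets, under surjective letter-to-letter maps.
Hence they have equally many residuals and equally many primes.

We write \emph{whp} for ``with probability tending to one as $N\to\infty$''.
Constants may depend on $d$, $p_I$ and $p_F$, and logarithms are natural.
The letters enable at most $2dN+1$ different sets of edges.
The expected number of edges of a given state that are enabled by the letter $x$ is
\[
\mu(x)=2dx(1-x).
\]

We often count configurations made of $v$ freely chosen states and $k$ distinct edges with prescribed ends, where the $i$th guard must satisfy a condition of probability $\pi_i$.
Each edge is one of the $d$ edges of its source, so the expected number of occurrences is at most
\begin{equation}\label{eq:count}
N^{v-k}\prod_{i=1}^{k}d\pi_i .
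\end{equation}
This remains true conditionally on edges that the configuration does not use.

We also use three standard facts.
The total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Poisson}(\lambda)$ is at most $kp^2+|kp-\lambda|$.
A branching process whose offspring distribution has mean one and positive variance dies out almost surely.
If $Y$ is a function of $j$ independent variables, and changing one of them changes $Y$ by at most $2$, then $\Pr[Y\le\Ex Y-t]\le e^{-t^2/(2j)}$ for $t>0$~\cite{McDiarmid89}.

\section{Lower Bounds for Residual and Deterministic Automata}

Different reachable sets may define the same residual.
We therefore begin by finding many states whose presence in a reachable set can be read off from the language.

\subsection{Test Strings}

For a state $q$, let $\ell(q)$ be the least left endpoint of the guards of its $d$ edges.
Put
\[
\tau=N^{-0.55},\qquad Z=\{q\in Q\mid \ell(q)\le\tau\}.
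\]
States belong to $Z$ independently with probability $(2d+o(1))\tau$, so whp $N^{0.45}\le|Z|\le3dN^{0.45}$.

\begin{lemma}\label{lem:test}
Whp, every $z\in Z$ has a \emph{test string} $v_z$ that belongs to $L_z$ and to no $L_q$ with $q\ne z$.
Consequently, $v_z\in u^{-1}L$ if and only if $z\in\delta(Q_0,u)$.
\end{lemma}
\begin{proof}
Since $\ell(q)$ is the minimum of $2d$ uniform variables,
\[
\rho:=\Ex\,\mu(\ell(q))=\frac{4d^2}{(2d+1)(2d+2)}<1 .
\]
Choose $T=O(\log N)$ such that $\rho^{T-1}\le1/N$ and $(1-p_F)^T\le1/N$.
Fix a state $z=z_0$.
For $j\ge1$, let $a_j=\ell(z_{j-1})$, and let $z_j$ be the target of the edge of $z_{j-1}$ whose left endpoint is $a_j$.

The probability that $z\in Z$ and $z_0,\dots,z_{2T}$ are not distinct is $O(\tau T^2/N)$.
The probability that $z\in Z$, these states are distinct and none of $z_{T+1},\dots,z_{2T}$ is final is $O(\tau/N)$.
The probability that $z\in Z$, they are distinct and another of them lies in $Z$ is $O(\tau^2T)$.

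Now reveal all edges leaving $P=\{z_0,\dots,z_{T-1}\}$, and suppose that these states are distinct and $P\cap Z=\{z\}$.
Consider a run on $a_1\cdots a_T$ through states $q_0,\dots,q_T$ with $q_0\ne z$.
As $a_1\le\tau$, we have $q_0\in Z$, and so $q_0\notin P$.
Cut the run at the first $j<T$ with $q_j\in P\cup\{q_0,\dots,q_{j-1}\}$, or at $j=T$ if there is none.
The remaining edges have distinct sources outside $P$.
By~\eqref{eq:count}, the conditional probability that such a run exists is at most
\[
2T\sum_{j=1}^{T-1}\prod_{i=1}^{j}\mu(a_i)+N\prod_{i=1}^{T}\mu(a_i).
\]
Here $\mu(a_1)\le2d\tau$.
As long as the states $z_i$ are new, each further letter is an independent copy of $\ell(q)$.
Taking expectations and including the probability that $z\in Z$, we obtain $O(\tau^2(T+N\rho^{T-1}))=O(\tau^2T)$.

Summed over all $z$, these probabilities give $O(\tau T^2+N\tau^2T)=o(1)$.
So whp, for every $z\in Z$, some $z_j$ with $T<j\le2T$ is final and no state other than $z$ has a run on $a_1\cdots a_T$.
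Take $v_z=a_1\cdots a_j$.
\end{proof}

Next we describe $M$ as seen backwards from $Z$.
In the \emph{ideal tree}, every node has $\mathrm{Poisson}(d)$ children, each child has an edge to its parent with a random guard as in $M$, and each node is initial with probability $p_I$, all independently.
To \emph{expand} a node or a state is to reveal the edges entering it, their guards, their sources, and whether those sources are initial.
A \emph{backward search} starts from some roots, reveals whether they are initial, and repeatedly expands a known node chosen according to what it has seen.

\begin{lemma}\label{lem:coupling}
Let $r\le N^{0.45}$.
Suppose that a backward search on $r$ independent ideal trees whp meets at most $s=N^{0.49}$ nodes.
Then it can be coupled with the same search in $M$, started from the first $r$ states of $Z$, so that whp both reveal the same forest with the same guards and initial marks.
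\end{lemma}
\begin{proof}
Condition on $Z$, with $r\le|Z|\le3dN^{0.45}$.
This does not affect targets or initial marks.
The guards of edges leaving $Q\setminus Z$ remain independent, and each is within $O(\tau)$ of its original distribution in total variation.

While at most $s$ nodes are known, the $dN-O(s)$ unrevealed edges have independent targets, uniform among the $N-O(s)$ unexpanded states.
So the number of edges found by the next expansion is within $O(s/N)$ of $\mathrm{Poisson}(d)$.
Given their number, these edges are a uniform sample of the unrevealed ones.
Taken one at a time, each has a source that is already known or lies in $Z$ with probability $O((s+|Z|)/N)$.
Otherwise its guard and the mark of its source can be coupled with ideal ones, with error $O(\tau)$.
The total error is $O(s(s+|Z|)/N+s\tau)=o(1)$.
\end{proof}

\subsection{Prime Residuals}

A random SFA contains many paths of logarithmic length that cannot be entered from outside.
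Each of them tests whether a prefix lies in a box.
One box will fix the length of the prefix, and the others will locate its letters.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is $c>0$ such that whp $|\Prm(L)|\ge N^{c\log N}$.
\end{theorem}
\begin{proof}
Let $\alpha=0.08\,e^{-d}\min(p_I,1-p_I)$, and let $t=\Theta(\log N)$ be the largest integer with $\alpha^{t+1}\ge N^{-0.1}$.
Let $b=\lfloor N^{0.1}\rfloor$ and $x_j=0.4+j/(5b)$ for $0\le j\le b$.

A \emph{chain} is a path through $q_0,\dots,q_t$ such that no other edge enters any of these states and $q_0$ is the only initial state among them.
Its \emph{box} is the product $J_1\times\dots\times J_t\subseteq\Sigma^t$ of its guards.
If $z=q_t$ has a test string, then for every $u\in\Sigma^*$,
\begin{equation}\label{eq:box}
v_z\in u^{-1}L\iff u\in J_1\times\dots\times J_t .
\end{equation}
We look for chains of the following types, where $1\le i\le t$ and $0\le j<b$.
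\begin{itemize}
\item \emph{Type $0$}: $[0.4,0.6]\subseteq J_k\subseteq[0.2,0.8]$ for all $k$.
\item \emph{Type $(i,j,+)$}: $J_i$ starts in $(x_j,x_{j+1})$ and ends above $0.8$, and $J_k\supseteq[0.2,0.8]$ for $k\neq i$.
\item \emph{Type $(i,j,-)$}: $J_i$ starts below $0.2$ and ends in $(x_j,x_{j+1})$, and $J_k\supseteq[0.2,0.8]$ for $k\neq i$.
\end{itemize}
The special condition on $J_i$ has probability $0.08/b$, and each other condition on a guard has probability $0.08$.
So the root of an ideal tree ends a chain of a given type with probability at least $\alpha^{t+1}/b\ge N^{-0.2}$.

Take $r=\lceil N^{0.3}\rceil$ ideal trees and expand all nodes of depth at most $t$.
The probability that some type is missing is at most $(2tb+1)\exp(-N^{0.1})=o(1)$.
The expected number of nodes met is at most $r(2d)^{t+1}\le r\alpha^{-(t+1)}=O(N^{0.4})$.
By Markov's inequality and Lemmas~\ref{lem:test} and~\ref{lem:coupling}, whp $M$ has a chain of every type ending in a state with a test string.

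For each prime, fix one string $u$ such that the prime is $u^{-1}L$.
Let $w$ be any of the $\lfloor b/2\rfloor^t$ strings of length $t$ over $\{x_j\mid j\text{ odd},\ j<b\}$.
By~\eqref{eq:box}, $w^{-1}L$ contains the test string of the chain of type $0$.
Hence so does some prime $u^{-1}L\subseteq w^{-1}L$, and~\eqref{eq:box} gives $u\in[0.2,0.8]^t$.

Let $w_i=x_j$.
If $u_i\ge x_{j+1}$, then the box of type $(i,j,+)$ contains $u$ but not $w$.
If $u_i\le x_{j-1}$, the same holds for the box of type $(i,j-1,-)$.
By~\eqref{eq:box}, either case contradicts $u^{-1}L\subseteq w^{-1}L$.
Thus $x_{j-1}<u_i<x_{j+1}$.
These intervals are disjoint for different odd $j$, so $u$ determines $w$.
Therefore $|\Prm(L)|\ge\lfloor b/2\rfloor^t=N^{\Omega(\log N)}$.
\end{proof}

\subsection{All Residuals}

For $d\ge2$ we can choose two close letters that together enable one edge per state on average.
Over these letters, a state can remember a letter read polynomially many steps earlier.

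\begin{theorem}\label{thm:det}
For every $d\ge2$, whp $|\Res(L)|\ge2^{\lfloor N^{1/9}\rfloor}$.
\end{theorem}
\begin{proof}
Let $m=\lfloor N^{1/9}\rfloor$.
For letters $a$ and $a'=a+1/m$, call an edge \emph{active} if its guard contains at least one of them.
The expected number of active edges of a state is $2d\,(a(1-a)+(1-a')/m)$.
For large $N$ this is below $1$ at $a=1/(4d)$ and at least $1$ at $a=1/2$.
Choose $a\in[1/(4d),1/2]$ so that it equals $1$.

In the ideal tree, the nodes joined to the root by active edges form a branching process with $\mathrm{Poisson}(1)$ offspring, which we call the active tree.
Given its shape, its guards are independent.
Each contains $a$ but not $a'$ with probability $2da/m\ge1/(2m)$, and contains both with probability at least $1-2d/m$.

Let $f(s)=e^{s-1}$ be the offspring generating function and $f_j$ its $j$th iterate.
The numbers $s_j=1-f_j(0)$ satisfy $s_0=1$ and $s_{j+1}=1-e^{-s_j}\le2s_j/(2+s_j)$, so $s_j\le2/(j+2)$ by induction.
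Since $f'=f$, the active tree has exactly one node of depth $m$ with probability
\[
f_m'(0)=\prod_{j=1}^{m}f_j(0)\ge\prod_{j=1}^{m}\frac{j}{j+2}=\frac{2}{(m+1)(m+2)} .
\]
Call the root an \emph{$i$-probe} if there is exactly one such node, that node is initial, the $i$th guard on its path to the root contains $a$ but not $a'$, and the other guards on the path contain both.
For each $i\le m$ this has probability $\Omega(m^{-3})=\Omega(N^{-1/3})$.

Take $r=\lceil N^{0.35}\rceil$ ideal trees and expand the nodes of depth less than $m$ in their active trees.
Whp there is an $i$-probe for every $i\le m$.
The expected number of nodes met is $O(rm)=O(N^{0.47})$.
By Lemmas~\ref{lem:test} and~\ref{lem:coupling}, whp $M$ has, for every $i$, an $i$-probe $z_i$ with a test string.
For $w\in\{a,a'\}^m$ we have $z_i\in\delta(Q_0,w)$ if and only if $w_i=a$.
Hence these $2^m$ strings have different residuals.
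\end{proof}

\section{Upper Bound for Residual Automata}

For $d=2$, we show that every $q$-minimal set arises by reading $O(\log N)$ letters from one of $N^{O(\log N)}$ sets.
We look at the last steps of a run to $q$.
If they visit a state $p$ for which $\{p\}$ is reachable, we can start from $\{p\}$.
Otherwise the run circles a short cycle (Section~\ref{sec:single}).
A long block of letters near $1/2$ on that cycle can be replaced by a string that leads to a subset of bounded size (Section~\ref{sec:reset}).
Without such a block, few runs survive at all (Section~\ref{sec:light}).

\subsection{Reachable Singletons}\label{sec:single}

Call a walk \emph{plain} if it has no more distinct edges than distinct states.
A plain walk that is not a path consists of a path, then steps along a single cycle including at least one full lap, and then another path.
The two paths may be empty.
Indeed, the first repetition of a state closes a cycle, and after that every new edge must lead to a new state.

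A walk that is not plain has a shortest non-plain prefix, with $v$ states and $v+1$ edges for some $v$.
List these edges in order of first use.
Exactly two of them lead to states visited before, and the second of these is last in the list.
Every edge in the list starts where its predecessor ends, except possibly the edge that follows the first of the two.
So, up to renaming states, the list has at most $v^4$ possible \emph{shapes}.

\begin{lemma}\label{lem:single}
Let $d=2$ and $h=\lceil10\log N\rceil$.
There is a random set $B\subseteq Q$ such that whp
\begin{itemize}
\item $\{p\}$ is reachable for every $p\notin B$, and
\item every walk within $B$ is plain, and every path within $B$ has fewer than $h$ edges.
\end{itemize}
For each $g$, the probability that $B$ contains a cycle longer than $g$ is at most $4\cdot0.8^g+o(1)$.
\end{lemma}
\begin{proof}
Call an edge \emph{private} if its guard is not contained in that of the other edge of its source.
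If $\{p\}$ is reachable and a private edge leads from $p$ to $p'$, then $\{p'\}$ is reachable.
Almost surely every state has a private edge.
It has two unless its guards are nested, which happens with probability $1/3$.
Condition on all guards and on $Q_0$.
Whp $Q_0\neq\emptyset$, and the set $Q_2$ of states with two private edges has size $(2/3+o(1))N$.
Let $e_0$ be the edge with the least left endpoint among those leaving $Q_0$.
Reading that endpoint from $Q_0$ yields the singleton of its target.

Keep a queue that initially holds $e_0$.
At each step remove an edge, reveal its target, and append those private edges of the target that have never been queued.
The singleton of every revealed target is reachable.
We may take the successive targets from a sequence $X_1,X_2,\dots$ of independent uniform states.
With $G_j=\{X_1,\dots,X_j\}$, at least $Y_j=|G_j|+|G_j\cap Q_2|$ edges have been queued after $j$ steps, and one more if the source of $e_0$ is not in $G_j$.

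Whp the first $\lfloor N^{1/3}\rfloor$ targets are distinct and differ from the source of $e_0$, so the queue is non-empty after each of these steps.
For $N^{1/3}<j\le N$, concavity gives
\[
\Ex Y_j\ge(N+|Q_2|)(1-e^{-j/N})\ge(5/3-o(1))(1-e^{-1})\,j\ge1.05\,j .
\]
Changing one $X_i$ changes $Y_j$ by at most $2$, so $\Pr[Y_j\le j]\le e^{-\Omega(j)}$.
Thus whp the process lasts $N$ steps.
The same concentration inequality gives $|G_N|\ge0.6N$ whp.
Stop there and put $B=Q\setminus G_N$; if either event fails, put $B=\emptyset$.

No revealed edge has its target in $B$, and the unrevealed targets are still independent and uniform.
Since $|B|\le0.4N$, the expected numbers of paths and of cycles of length $j$ within $B$ are at most $N\cdot0.8^j$ and $0.8^j$, respectively.
The probability of a non-plain walk within $B$ is at most $\sum_v v^4|B|^v(2/N)^{v+1}=O(1/N)$.
All claims follow.
\end{proof}

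\subsection{Strings of Nearly Critical Letters}\label{sec:reset}

For $d=2$ we have $\mu(x)=1-4(x-1/2)^2$, so $1/2$ is the only letter with $\mu(x)\ge1$.

\begin{lemma}\label{lem:reset}
Let $d=2$, $y\in(1/2,1)$, $g\ge1$ and $\theta>0$.
There are an integer $D\ge g$ and a number $\eta\in(0,y-1/2)$ with the following property.
Put
\[
x=1/2+\eta,\qquad I=[1/2-\eta,\,1/2+\eta],\qquad \nu=N!,\qquad \sigma=x^{\nu}y^{\nu}x^{\nu+2D}.
\]
With probability at least $1-\theta-o(1)$, there is a set $W$ of at most $D$ states such that
\[
\delta(S,\sigma)\subseteq\delta(S,u)\cap W\qquad\text{for all } S\subseteq Q \text{ and } u\in I^{2D}.
\]
\end{lemma}
\begin{proof}
For a letter $a$, an \emph{$a$-walk} or \emph{$a$-cycle} is one all of whose guards contain $a$.
Let $W$ consist of the states on $y$-cycles and the states that have a $1/2$-walk to or from a $y$-cycle.

We first choose $D$.
By~\eqref{eq:count}, the expected number of $y$-cycles of length $j$ is at most $\mu(y)^j$, which is summable.
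So the number and the lengths of the $y$-cycles are bounded in probability.
Condition on the presence of a particular $y$-cycle of length $j$, which leaves the other edges unaffected, and search from its states along other edges whose guards contain $1/2$.
As $N\to\infty$, any bounded part of this search converges in distribution to that of a branching process with finitely many ancestors.
Beyond the cycle, the offspring distribution is $\mathrm{Bin}(2,1/2)$ in the forward direction and $\mathrm{Poisson}(1)$ in the backward direction.
Both processes die out almost surely.
Hence, for each $j$, the expected number of $y$-cycles of length $j$ from which more than $k$ states are found tends to zero if we let $N\to\infty$ and then $k\to\infty$.
It follows that for some $D\ge g$ we have $\Pr[|W|>D]\le\theta/2$ for all large $N$.

Next we choose $\eta$.
If $|W|\le D$, then every edge with an end in $W$ lies in a weakly connected subgraph that has at most $2D+1$ edges and contains a cycle.
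Such a subgraph has at least as many edges as states.
By~\eqref{eq:count}, the expected number of edges in such subgraphs is bounded by a function of $D$.
Independently of the underlying graph, a guard has an endpoint in $I$ with probability at most $4\eta$.
For small enough $\eta$, therefore, with probability at least $1-\theta$ we have $|W|\le D$ and
\begin{equation}\label{eq:robust}
\text{the guard of every edge with an end in $W$ contains $I$ or is disjoint from $I$.}
\end{equation}

Moreover, whp every run on a string in $x^*y^*x^*$ is plain.
Indeed, take the list of $v+1$ edges of a shortest non-plain prefix.
The letters read at their first uses form a string in $x^*y^*x^*$, for which there are at most $(v+2)^2$ choices.
As $\mu(y)<\mu(x)<1$, the probability that such a list exists is at most $\sum_v v^4(v+2)^2\mu(x)^{v+1}/N=O(1/N)$.

Assume all these events and consider a run on $\sigma$ from $p$ to $p'$.
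It consists of a path, steps along a cycle $C$, and another path.
The first path and the first lap take at most $N\le\nu$ steps together, so they are $x$-walks.
The last path has fewer than $N$ edges, so it is an $x$-walk too.
The factor $y^\nu$ is read entirely on $C$.
Hence $C$ is a $y$-cycle and its states lie in $W$.

Follow the first path backwards from $C$ and the last path forwards from $C$.
By~\eqref{eq:robust} and induction, every guard met contains $I$, in particular $1/2$, and every state met lies in $W$.
So $p'\in W$, and each path has fewer than $D$ edges.
The guards on $C$ also contain $I$, by~\eqref{eq:robust}.
The run makes at least $3\nu$ steps along $C$, and the length of $C$ divides $\nu$.
Deleting $3\nu$ consecutive steps along $C$ leaves a walk of length $2D$ from $p$ to $p'$ all of whose guards contain $I$.
This walk is a run on every $u\in I^{2D}$.
\end{proof}

\subsection{Strings with Many Subcritical Letters}\label{sec:light}

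For $k\ge1$ and $0<\gamma<1$, call a string \emph{$(k,\gamma)$-light} if every $k$ consecutive letters of it include a letter $x$ with $\mu(x)\le1-\gamma$.
A fixed light string of sufficient logarithmic length whp has no run at all.
We need a statement for all light strings at once, including those chosen after seeing $M$.

\begin{lemma}\label{lem:light}
Let $d\le2$, and fix $k$ and $\gamma$.
There is $T=O(\log N)$ such that whp the family
\[
\mathcal{F}=\{\delta(S,w)\mid S\subseteq Q,\ w\text{ is $(k,\gamma)$-light},\ |w|=2T\}
\]
has $N^{O(\log N)}$ members.
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $b$ \emph{cells} of equal length.
The \emph{pattern} of a string is the sequence of the cells of its letters.
For a cell $c$, let $\mu(c)$ be $d$ times the probability that a guard meets $c$.
If $x\in c$, such a guard contains $x$ or has an endpoint in $c$, so $\mu(c)\le\mu(x)+4/b\le1+4/b$.
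Choose the constant $b$ so that $(1+4/b)^{k-1}(1-\gamma+4/b)<1$.
There are then constants $A\ge1$ and $\lambda<1$ such that, in the pattern of a light string, the product of $\mu$ over any $j$ consecutive cells is at most $A\lambda^j$.
Choose $T=O(\log N)$ with $A\lambda^T\le N^{-2}$, and an integer constant $\kappa$ with $b^{2T}\le N^\kappa$.
Put $r=\lceil\log N\rceil$ and $s=(r+\kappa+1)(2T+1)=O(\log^2N)$.

Fix the pattern $c_1\cdots c_{2T}$ of a light string.
A walk $e_1\cdots e_{2T}$ through $p_0,\dots,p_{2T}$ \emph{fits} if the guard of $e_i$ meets $c_i$ for all $i$.
Let $X$ be the set of the middle states $p_T$ of fitting walks.
We claim that
\begin{equation}\label{eq:middle}
\Pr[|X|>s]=o(N^{-\kappa}).
\end{equation}

A cycle of length $j\le T$ \emph{fits} if, starting from one of its states, its guards meet $c_{T+1},\dots,c_{T+j}$ in turn.
By~\eqref{eq:count}, the expected number of families of $i$ state-disjoint fitting cycles is at most $a^i/i!$, where $a=A/(1-\lambda)$.
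For $i=r$ this is smaller than every fixed power of $1/N$.
So we may suppose that a maximal such family has fewer than $r$ members.
Let $H$ initially be the set of their states.

We enlarge $H$ as follows, as long as $X\not\subseteq H$.
Take a fitting walk with $p_T\notin H$.
Let $j\ge T$ be largest such that $p_T,\dots,p_j$ are distinct and outside $H$.
Then let $i\le T$ be smallest such that $p_i,\dots,p_j$ are distinct and outside $H$.
We record a \emph{piece} and add $p_i,\dots,p_j$ to $H$.
There are two kinds of pieces.
\begin{itemize}
\item If $i=0$ or $j=2T$, the piece is the path $e_{i+1}\cdots e_j$.
It has at least $T$ edges.
For given $i$ and $j$, the bound~\eqref{eq:count} for it is at most $NA\lambda^T\le1/N$.
\item Otherwise the piece is $e_i\cdots e_{j+1}$.
Its outer ends $p_{i-1}$ and $p_{j+1}$ lie in $H\cup\{p_i,\dots,p_j\}$.
Since $p_i,\dots,p_j$ are distinct, the only two of its edges that could coincide are $e_i$ and $e_{j+1}$.
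If they did, then $p_i=p_{j+1}\in H\cup\{p_T,\dots,p_j\}$, which forces $i=T$.
Then $e_{T+1}\cdots e_{j+1}$ would be a fitting cycle disjoint from $H$, contrary to maximality.
So the piece has one more distinct edge than it has new states.
For given $i$, $j$ and outer ends, the bound~\eqref{eq:count} is at most $A/N$.
\end{itemize}
Every edge of a piece has an end among the new states.
It therefore differs from all edges of the chosen cycles and of earlier pieces, and the bounds multiply.
During the first $\kappa+1$ rounds we have $|H|\le s$.
So if $|X|>s$, then at least $\kappa+1$ pieces are recorded.
The probability of this is at most
\[
e^{a}\left(\frac{(2T+1)^2(1+As^2)}{N}\right)^{\kappa+1}=o(N^{-\kappa}),
\]
which proves~\eqref{eq:middle}.

Whp, then, $|X|\le s$ for the patterns of all light strings of length $2T$.
Write such a string as $w=w'w''$ with $|w'|=|w''|=T$.
We have $\delta(S,w)=\delta(\delta(S,w')\cap X,\,w'')$.
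This set is determined by the pattern, a subset of $X$, and the sets of edges enabled by the letters of $w''$.
Hence $|\mathcal{F}|\le N^\kappa2^s(2dN+1)^T=N^{O(\log N)}$.
\end{proof}

\begin{corollary}\label{cor:one}
For $d=1$, whp both $|\Prm(L)|$ and $|\Res(L)|$ are $N^{\Theta(\log N)}$.
\end{corollary}
\begin{proof}
Every string is $(1,1/2)$-light.
So every reachable set belongs to $\mathcal{F}$ or is one of the at most $(2N+2)^{2T}$ sets reached by strings shorter than $2T$.
The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Counting Prime Residuals}

\begin{theorem}\label{thm:upper}
Let $d=2$.
For every $\theta>0$ there is a constant $c'$ such that, for all large $N$, we have $|\Prm(L)|\le N^{c'\log N}$ with probability at least $1-\theta$.
\end{theorem}
\begin{proof}
Take $B$ and $h$ from Lemma~\ref{lem:single}, and choose $g$ with $4\cdot0.8^g\le\theta/4$.
The expected number of edges of $M$ on cycles of length at most $g$ is at most $2^{g+1}$.
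So we can choose $\xi\in(0,1/2)$ such that, with probability at least $1-\theta/4$, none of their guards has an endpoint in $I'=[1/2-\xi,1/2+\xi]$.
Apply Lemma~\ref{lem:reset} with $y=1/2+\xi$, $g$ and $\theta/4$ to obtain $D$, $\eta$, $I$, $\sigma$ and $W$.
Apply Lemma~\ref{lem:light} with $k=2D$ and $\gamma=4\eta^2$ to obtain $T$ and $\mathcal{F}$.
For large $N$, with probability at least $1-\theta$, the conclusions of the three lemmas hold, all cycles within $B$ have length at most $g$, and their guards have no endpoint in $I'$.
Assume this, and put $t=2h+2T$ and
\[
\mathcal{R}=\{Q_0\}\cup\{\{p\}\mid p\in Q\}\cup2^W\cup\mathcal{F}.
\]
We show that every $q$-minimal set $S$ equals $\delta(R,v)$ for some $R\in\mathcal{R}$ and some $v$ with $|v|\le t$.
By Lemma~\ref{lem:minimal}, this gives $|\Prm(L)|\le|\mathcal{R}|(4N+2)^t=N^{O(\log N)}$.

Let $S=\delta(Q_0,w_1\cdots w_m)$ and $S_i=\delta(Q_0,w_1\cdots w_i)$.
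If $m\le t$, take $R=Q_0$.
Otherwise fix a run on $w_1\cdots w_m$ through $p_0,\dots,p_m$ with $p_0\in Q_0$ and $p_m=q$.
For every reachable set $R$,
\begin{equation}\label{eq:replace}
p_i\in R\subseteq S_i\quad\text{implies}\quad S=\delta(R,w_{i+1}\cdots w_m),
\end{equation}
because the last set is reachable, contains $q$ and is contained in $S$.
If $p_i\notin B$ for some $i\ge m-t$, we apply~\eqref{eq:replace} to $R=\{p_i\}$.

In the remaining case, the last $t$ steps form a walk within $B$.
This walk is plain, and paths within $B$ have fewer than $h$ edges.
So the $2T$ steps that remain after dropping its first $h$ and last $h$ steps follow a single cycle $C$ within $B$.
Let $w'$ be the factor read during these steps.
If $w'$ has no factor in $I^{2D}$, then it is $(2D,4\eta^2)$-light, and we take $R=S_{m-h}\in\mathcal{F}$.

Suppose finally that $w'$ has a factor $u=w_{i+1}\cdots w_{i+2D}\in I^{2D}$.
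The cycle $C$ has at most $g\le D$ edges, so each of its guards meets $I\subseteq I'$.
Having no endpoint in $I'$, each of them contains $I'$, and thus both letters of $\sigma$.
The length of $C$ divides $|\sigma|-2D$, so following $C$ gives a run on $\sigma$ from $p_i$ to $p_{i+2D}$.
Hence the reachable set $R=\delta(S_i,\sigma)$ contains $p_{i+2D}$.
By Lemma~\ref{lem:reset}, $R\subseteq S_{i+2D}\cap W$.
So $R\in\mathcal{R}$, and~\eqref{eq:replace} at position $i+2D$ completes the proof.
\end{proof}

\section{Consequences and Discussion}

Table~\ref{table:sizes} collects the bounds.
They hold whp, except that the constant in the upper bound for $d=2$ depends on the permitted failure probability.
For every function $\omega(N)\to\infty$, that bound gives $|\Prm(L)|\le N^{\omega(N)\log N}$ whp.

\begin{table}[ht]
\centering
\caption{Numbers of states of the smallest automata for the language of a random $N$-state SFA}
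\label{table:sizes}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Edges per state & Deterministic & Residual\\
\hline\hline
$d=1$ & $N^{\Theta(\log N)}$ & $N^{\Theta(\log N)}$\\
\hline
$d=2$ (as in~\cite{Chubachi19}) & $2^{\Omega(N^{1/9})}$ & $N^{\Theta(\log N)}$\\
\hline
$d\ge3$ & $2^{\Omega(N^{1/9})}$ & $N^{\Omega(\log N)}$\\
\hline
\end{tabular}
\end{table}

Chubachi et al.\ state their query bounds and plot their measurements in terms of $n=|\Res(L)|$.
In that parameter, the saving offered by residual automata is almost exponential.

\begin{corollary}
Let $d=2$ and $\theta>0$.
For large $N$, with probability at least $1-\theta$, the smallest RSFA for $L$ has $(\log n)^{\Theta(\log\log n)}$ states.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:det} and $n\le2^N$ give $\log\log n=\Theta(\log N)$ whp.
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

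By Corollary~\ref{cor:one}, two is the least number of edges per state for which such a gap appears.
Measured against the automaton that generated the target, however, residual automata remain expensive.

\begin{corollary}
For every $d\ge1$, whp every algorithm that writes down an RSFA for $L$ takes $N^{\Omega(\log N)}$ steps.
The learner of~\cite{Chubachi19} asks $N^{\Omega(\log N)}$ MQs, whichever counterexamples it receives and whichever predicate learner it uses.
\end{corollary}
\begin{proof}
An RSFA for $L$ has at least $|\Prm(L)|$ states, so Theorem~\ref{thm:lower} gives the first claim.
The learner of~\cite{Chubachi19} returns an RSFA whose states are distinct row labels of its observation table.
The table has a column for the empty string, so an MQ has been asked on each of these labels.
\end{proof}

These statements are asymptotic.
The constant in Theorem~\ref{thm:lower} is small, and the theorem makes no prediction for the eight-state automata of the original experiment.
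Its proof uses two features of the generator: a constant fraction of the states is initial, and guards distinguish polynomially many letters at each position.
Over a fixed alphabet, strings of logarithmic length could give only polynomially many primes.

We have not determined the exponent in Theorem~\ref{thm:det}, and we do not know whether Theorem~\ref{thm:upper} extends to $d\ge3$.
For such $d$, a string can sustain a set of states by mixing letters with $\mu(x)>1$ and $\mu(x)<1$, and our division into nearly critical and light strings is no longer exhaustive.

\begin{thebibliography}{99}
\bibitem{Angluin87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation} 75(2):87--106, 1987.
\bibitem{Argyros18} G.~Argyros and L.~D'Antoni. The learnability of symbolic automata. In \emph{CAV}, 2018.
\bibitem{Bassino12} F.~Bassino, J.~David and A.~Sportiello. Asymptotic enumeration of minimal automata. In \emph{STACS}, 2012. arXiv:1109.5683.
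\bibitem{Berend16} D.~Berend and A.~Kontorovich. The state complexity of random DFAs. \emph{Theoretical Computer Science}, 2016. arXiv:1307.0720.
\bibitem{Bollig09} B.~Bollig, P.~Habermehl, C.~Kern and M.~Leucker. Angluin-style learning of NFA. In \emph{IJCAI}, 2009.
\bibitem{Cai17} X.~S.~Cai and L.~Devroye. The graph structure of a deterministic automaton chosen at random. \emph{Random Structures \& Algorithms}, 2017. arXiv:1504.06238.
\bibitem{Carayol24} A.~Carayol, P.~Duchon, F.~Koechlin and C.~Nicaud. Random deterministic automata with one added transition. arXiv:2402.06591, 2024.
\bibitem{Chubachi19} K.~Chubachi, D.~Hendrian, R.~Yoshinaka and A.~Shinohara. Query learning algorithm for residual symbolic finite automata. In \emph{GandALF}, 2019. arXiv:1902.07417.
\bibitem{DeFelice13} S.~De~Felice and C.~Nicaud. Brzozowski algorithm is generically super-polynomial for deterministic automata. In \emph{DLT}, 2013.
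\bibitem{Denis02} F.~Denis, A.~Lemay and A.~Terlutte. Residual finite state automata. \emph{Fundamenta Informaticae} 51(4):339--368, 2002.
\bibitem{Denis04} F.~Denis, A.~Lemay and A.~Terlutte. Learning regular languages using RFSAs. \emph{Theoretical Computer Science} 313(2):267--294, 2004.
\bibitem{McDiarmid89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{Veanes10} M.~Veanes, P.~de~Halleux and N.~Tillmann. Rex: Symbolic regular expression explorer. In \emph{ICST}, 2010.
\end{thebibliography}

\end{document}
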